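\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\trace}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newtheorem{thm}{Theorem}[section]
\newtheorem{remark}[thm]{Remark}

\title{A short proof of the Redmann--Jamshidi error bound\\
for Gramian-based reduction of stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits an output error bound of Redmann and Jamshidi for model order reduction (MOR) of possibly unstable linear stochastic systems with zero initial state. The bound holds on a finite time interval. Its constant is expressed through the truncated part of a time-limited Gramian, terminal covariances and the solutions of two linear matrix equations, which are assumed to exist. We obtain the same constant by applying It\^o's product rule to a single quadratic form. The reduced Gramian, the mixed Gramian and the three Gramian equations of the original proof are not needed. The argument applies whenever the reachability Gramian is block diagonal in the coordinates used for truncation, and so it covers both MOR schemes of Redmann and Jamshidi.
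\end{abstract}

\section{Introduction}

Let $T>0$ and let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathbb P)$ be a filtered probability space satisfying the usual conditions. It carries a centered $(\mathcal F_t)$-Wiener process $w=(w_1,\dots,w_q)^\top$ with $\E[w_i(t)w_j(t)]=k_{ij}t$. Given $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, the system to be reduced is
\begin{subequations}\label{system}
\begin{align}
dx(t)&=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^q N_ix(t)\,dw_i(t),\quad x(0)=0,\label{state}\\
y(t)&=Cx(t),\quad t\in[0,T].
\end{align}
\end{subequations}
The control $u$ is any measurable adapted process with $\|u\|_{L^2_T}^2:=\E\int_0^T\|u(s)\|_2^2\,ds<\infty$. No stability is assumed.\smallskip

Model order reduction (MOR) replaces \eqref{system} by a system of dimension $r<n$ whose output $\bar y$ should be close to $y$. Redmann and Jamshidi \cite{RJ} construct such systems from stochastic versions of the time-limited Gramians of \cite{GJ}. Their main result \cite[Theorem 3.1]{RJ} bounds $\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2$ in terms of the truncated Gramian eigenvalues or Hankel singular values and of covariances at time $T$.

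Their proof has two parts. A short convolution estimate, going back to \cite{BR}, bounds the error by $\epsilon\|u\|_{L^2_T}$, where $\epsilon$ is the $L^2$ distance between the impulse responses of the two systems. Most of the work lies in evaluating $\epsilon^2$. This number is split into three traces that involve the full, a reduced and a mixed Gramian, and a matrix equation is derived for each Gramian. The mixed and the reduced trace are then rewritten separately, using two dual equations and blocks of the equation for the full Gramian. Related formulas are known for deterministic systems \cite{Ant,RK} and for stable stochastic systems \cite{BR,RP}, and trace calculations of this kind are still used in later work \cite{JR,R26}. We are not aware of a different proof of \cite[Theorem 3.1]{RJ}.\smallskip

In this paper, we keep the convolution estimate, with its proof, and replace the evaluation of $\epsilon^2$. After an impulse, the reduced state and the retained part of the full state start at the same point. They obey the same equation, except that the latter is also driven by the truncated part. We evaluate one quadratic form along both processes. The first evaluation produces $\epsilon^2$. The second produces the term with the truncated Gramian, because the retained and the truncated part are orthogonal. Subtracting the two gives the theorem. We assume only that the transformed reachability Gramian is block diagonal and that the two matrix equations in the statement have solutions.

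The ingredients have precedents. Quadratic forms in the full and the reduced state are the basis of the time-domain proofs of $L^2$-gain bounds for balanced truncation by Sandberg and Rantzer \cite{SR} and by Redmann \cite{R19}; see \cite[Theorem 3.9]{R24} for a version based on It\^o's rule. Those proofs take the balanced Gramian and its inverse as weights and lead to a different estimate. Sorensen and Antoulas \cite{SA} use the orthogonality of the retained and the truncated response, in the frequency domain, to bound the $\mathcal H_2$ error of stable deterministic systems. The two weight matrices used below are those of \cite{RJ}. Our contribution is to combine them into one form whose two evaluations give the exact formula.

\section{Gramians and reduced order models}

We use It\^o's product rule, with $dw_i\,dw_j=k_{ij}\,dt$, and the following standard fact; see \cite[Sections 3.3, 5.2 and 5.3]{KS}. A homogeneous linear stochastic differential equation with constant coefficients and deterministic initial value has a strong solution, which is unique pathwise and in law and has moments of every order that are bounded on $[0,T]$. In particular, It\^o integrals of polynomials in such solutions have mean zero. For matrices of equal size, we write $\langle G,G'\rangle=\trace(G^\top G')$ and $\|G\|_F^2=\langle G,G\rangle$.

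\subsection{Transformation and truncation}

The fundamental solution $\Phi$ and the time-limited reachability Gramian $P_T$ are given by
\[
d\Phi=A\Phi\,dt+\sum_{i=1}^qN_i\Phi\,dw_i,\quad \Phi(0)=I,\qquad
P_T=\E\int_0^T\Phi(t)BB^\top\Phi^\top(t)\,dt.
\]
Throughout, $S$ is an invertible matrix such that
\begin{equation}\label{blockdiag}
SP_TS^\top=\Sigma_T=\begin{pmatrix}\Sigma_{T,1}&0\\0&\Sigma_{T,2}\end{pmatrix},\qquad \Sigma_{T,1}\in\R^{r\times r}.
\end{equation}
Both transformations of \cite{RJ} have this property, with $\Sigma_T$ diagonal. The first is the orthogonal matrix $S_1$ in an eigenvalue decomposition $P_T=S_1^\top\Sigma_TS_1$. The second is defined when $P_T=L_PL_P^\top$ and $Q_T:=\E\int_0^T\Phi^\top C^\top C\Phi\,dt=L_QL_Q^\top$ are positive definite. It is the balancing transformation $S_2=\Sigma_T^{-1/2}U^\top L_Q^\top$, where $L_P^\top L_Q=V\Sigma_TU^\top$ is a singular value decomposition. Here, \eqref{blockdiag} follows from $S_2L_P=\Sigma_T^{1/2}V^\top$.

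We partition $(A_S,B_S,C_S,N_{i,S})=(SAS^{-1},SB,CS^{-1},SN_iS^{-1})$ like $\Sigma_T$:
\[
A_S=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\quad
B_S=\begin{pmatrix}B_1\\B_2\end{pmatrix},\quad
C_S=\begin{pmatrix}C_1&C_2\end{pmatrix},\quad
N_{i,S}=\begin{pmatrix}N_{i,11}&N_{i,12}\\N_{i,21}&N_{i,22}\end{pmatrix}.
\]
The reduced system, whose fundamental solution is denoted by $\bar\Phi$, is
\begin{subequations}\label{rom}
\begin{align}
d\bar x(t)&=[A_{11}\bar x(t)+B_1u(t)]\,dt+\sum_{i=1}^qN_{i,11}\bar x(t)\,dw_i(t),\quad\bar x(0)=0,\\
\bar y(t)&=C_1\bar x(t),\quad t\in[0,T].
\end{align}
\end{subequations}

\subsection{Impulse responses and covariances}

The impulse responses of the transformed and the reduced state are
\[
X=\begin{pmatrix}X_1\\X_2\end{pmatrix}:=S\Phi B,\qquad \bar X:=\bar\Phi B_1,
\]
where $X_1$ has $r$ rows. Thus, $dX=A_SX\,dt+\sum_iN_{i,S}X\,dw_i$ with $X(0)=B_S$, and \eqref{blockdiag} reads
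\begin{equation}\label{orth}
\E\int_0^TX_1X_2^\top\,dt=0,\qquad \E\int_0^TX_kX_k^\top\,dt=\Sigma_{T,k},\quad k=1,2.
\end{equation}
The error bound also contains the terminal covariances
\begin{equation}\label{cov}
F_{kl}=\E[X_k(T)X_l^\top(T)],\qquad \tilde F_k=\E[X_k(T)\bar X^\top(T)],\qquad \bar F=\E[\bar X(T)\bar X^\top(T)].
\end{equation}

\begin{remark}
In \cite[Theorem 3.1]{RJ}, the matrices \eqref{cov} are described as terminal values of linear matrix differential equations. The descriptions agree, since by the product rule $G=\E[X\bar X^\top]$ is the solution of
\[
\dot G=A_SG+GA_{11}^\top+\sum_{i,j=1}^qN_{i,S}GN_{j,11}^\top k_{ij},\qquad G(0)=B_SB_1^\top.
\]
The same holds for $\E[XX^\top]$ and $\E[\bar X\bar X^\top]$ with the full and the reduced coefficients, respectively, on both sides of $G$. These equations are not used below.
\end{remark}

\section{Output Error Bound}

We start with the convolution estimate of \cite{BR,RJ}. It states that
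\begin{equation}\label{conv}
\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2\le\epsilon\,\|u\|_{L^2_T},\qquad\text{where}\quad
\epsilon:=\Big(\E\int_0^T\|C_SX-C_1\bar X\|_F^2\,dt\Big)^{1/2}.
\end{equation}
To prove it, note that $\Phi$ is invertible, because the solution of $d\Psi=\Psi(\sum_{i,j}N_iN_jk_{ij}-A)\,dt-\sum_i\Psi N_i\,dw_i$, $\Psi(0)=I$, satisfies $d(\Psi\Phi)=0$. By the product rule, $\Phi(t)\int_0^t\Phi^{-1}(s)Bu(s)\,ds$ solves \eqref{state}. The same applies to \eqref{rom}, so that
\[
y(t)-\bar y(t)=\int_0^tH(t,s)u(s)\,ds,\qquad H(t,s):=C\Phi(t)\Phi^{-1}(s)B-C_1\bar\Phi(t)\bar\Phi^{-1}(s)B_1.
\]
For fixed $s$, the pair $(\Phi(s+\cdot)\Phi^{-1}(s),\bar\Phi(s+\cdot)\bar\Phi^{-1}(s))$ solves the initial value problem for $(\Phi,\bar\Phi)$ with the Wiener process $w(s+\cdot)-w(s)$ in place of $w$. Hence, $H(t,s)$ has the law of $H(t-s,0)=(C_SX-C_1\bar X)(t-s)$. This gives $\E\int_0^t\|H(t,s)\|_F^2\,ds\le\epsilon^2$, and \eqref{conv} follows from the Cauchy--Schwarz inequality on $\Omega\times[0,t]$.\smallskip

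It remains to evaluate $\epsilon$. For $S=S_1$ and $S=S_2$, the following result is \cite[Theorem 3.1]{RJ}.

\begin{thm}\label{main}
Let $S$ satisfy \eqref{blockdiag}, and let $y$ and $\bar y$ be the outputs of \eqref{system} and \eqref{rom}, both with zero initial state. Suppose that $\bar Q\in\R^{r\times r}$ and $\tilde Q=\begin{pmatrix}\tilde Q_1&\tilde Q_2\end{pmatrix}\in\R^{r\times n}$, with $\tilde Q_1\in\R^{r\times r}$, solve
\begin{align}
A_{11}^\top\bar Q+\bar QA_{11}+\sum_{i,j=1}^qN_{i,11}^\top\bar QN_{j,11}k_{ij}&=-C_1^\top C_1,\label{barQ}\\
A_{11}^\top\tilde Q+\tilde QA_S+\sum_{i,j=1}^qN_{i,11}^\top\tilde QN_{j,S}k_{ij}&=-C_1^\top C_S,\label{tildeQ}
\end{align}
and set
\[
M:=C_2^\top C_2+2A_{12}^\top\tilde Q_2+\sum_{i,j=1}^qN_{i,12}^\top\Big(2\tilde Q\begin{pmatrix}N_{j,12}\\N_{j,22}\end{pmatrix}-\bar QN_{j,12}\Big)k_{ij}.
\]
Then, $\sup_{t\in[0,T]}\E\|y(t)-\bar y(t)\|_2\le\epsilon\,\|u\|_{L^2_T}$ holds with
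\begin{equation}\label{formula}
\epsilon^2=\trace(\Sigma_{T,2}M)+2\trace\bigg(\tilde Q\begin{pmatrix}\tilde F_1-F_{11}\\\tilde F_2-F_{21}\end{pmatrix}\bigg)+\trace\big(\bar Q(F_{11}-\bar F)\big).
\end{equation}
\end{thm}

The covariance terms in \eqref{formula} show which quadratic form to use. Put
\[
v(\xi,z):=\langle z,\bar Qz-2\tilde Q\xi\rangle=\trace(\bar Qzz^\top)-2\trace(\tilde Q\xi z^\top),\qquad \xi\in\R^{n\times m},\ z\in\R^{r\times m}.
\]
By the definitions in \eqref{cov}, formula \eqref{formula} says precisely that
\begin{equation}\label{goal}
\E\,v\big(X(T),X_1(T)\big)-\E\,v\big(X(T),\bar X(T)\big)=\epsilon^2-\trace(\Sigma_{T,2}M).
\end{equation}

\begin{remark}
In \cite{RJ}, $\bar Q$ and $\tilde Q$ are introduced as the unique solutions of \eqref{barQ} and \eqref{tildeQ}. Their existence is an implicit assumption there, without which the bound is not defined. For example, if $A=N_i=0$, $B^\top=C=\begin{pmatrix}1&0\end{pmatrix}$, $S=S_1=I$ and $r=1$, then \eqref{barQ} reads $0=-1$. Uniqueness is not needed here, and neither is symmetry or definiteness of $\bar Q$.
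\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{conv}, it suffices to show \eqref{goal}. Both $(Z,Y)=(\bar X,0)$ and $(Z,Y)=(X_1,X_2)$ satisfy
\[
dZ=(A_{11}Z+A_{12}Y)\,dt+\sum_{i=1}^q(N_{i,11}Z+N_{i,12}Y)\,dw_i,\qquad Z(0)=B_1.
\]
In both cases, the product rule for $\langle Z,\bar QZ-2\tilde QX\rangle$ gives
\begin{equation}\label{ito}
\E\,v\big(X(T),Z(T)\big)=v(B_S,B_1)+\E\int_0^TD(X,Z,Y)\,dt,
\end{equation}
where, with $a=A_{11}z+A_{12}\eta$ and $b_i=N_{i,11}z+N_{i,12}\eta$,
\[
D(\xi,z,\eta):=\langle a,\bar Qz-2\tilde Q\xi\rangle+\langle z,\bar Qa-2\tilde QA_S\xi\rangle+\sum_{i,j=1}^q\langle b_i,\bar Qb_j-2\tilde QN_{j,S}\xi\rangle k_{ij}.
\]

\emph{The case $(\bar X,0)$.} For $\eta=0$, the terms of $D$ with $\bar Q$ and those with $\tilde Q$ form the left-hand sides of \eqref{barQ} and \eqref{tildeQ}, respectively. Therefore,
\begin{equation}\label{square}
D(\xi,z,0)=-\langle z,C_1^\top C_1z\rangle+2\langle z,C_1^\top C_S\xi\rangle=\|C_S\xi\|_F^2-\|C_S\xi-C_1z\|_F^2,
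\end{equation}
and the definition of $\epsilon$ yields
\begin{equation}\label{first}
\E\int_0^TD(X,\bar X,0)\,dt=\trace(C_S\Sigma_TC_S^\top)-\epsilon^2.
\end{equation}

\emph{The case $(X_1,X_2)$.} The integrand $D(X,X_1,X_2)$ has the form $\sum_{k,l=1}^2\langle X_k,G_{kl}X_l\rangle$ with constant matrices $G_{kl}$. By \eqref{orth}, the two mixed terms do not contribute to \eqref{ito}. The term in $X_1$ alone is found by setting $X_2=0$, and it equals $\|C_1X_1\|_F^2$ by \eqref{square}. The term in $X_2$ alone is found by setting $X_1=0$, and it equals
\begin{align*}
&-2\langle A_{12}X_2,\tilde Q_2X_2\rangle+\sum_{i,j=1}^q\Big\langle N_{i,12}X_2,\ \bar QN_{j,12}X_2-2\tilde Q\begin{pmatrix}N_{j,12}\\N_{j,22}\end{pmatrix}X_2\Big\rangle k_{ij}\\
&\qquad=\|C_2X_2\|_F^2-\langle X_2,MX_2\rangle.
\end{align*}
Integrating these two terms by means of \eqref{orth}, we obtain
\begin{equation}\label{second}
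\E\int_0^TD(X,X_1,X_2)\,dt=\trace(C_S\Sigma_TC_S^\top)-\trace(\Sigma_{T,2}M).
\end{equation}
In view of \eqref{ito}, subtracting \eqref{first} from \eqref{second} gives \eqref{goal}.
\end{proof}

Finally, note that the same constant $\epsilon$ also bounds the error in mean square. The kernel $H(t,s)$ is a function of the increments of $w$ after time $s$ and is thus independent of $u(s)$. The inequalities of Minkowski and Cauchy--Schwarz then give
\[
\big(\E\|y(t)-\bar y(t)\|_2^2\big)^{1/2}\le\int_0^t\big(\E\|H(t,s)\|_F^2\big)^{1/2}\big(\E\|u(s)\|_2^2\big)^{1/2}ds\le\epsilon\,\|u\|_{L^2_T},\qquad t\in[0,T].
\]

\end{document}
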